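# On Computing Near-Optimal Convolutional Approximations to Linear Dimensionality Reduction Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the best approximation of a given matrix $A\in\mathbb R^{m\times n}$ by a product $PSC$, where $C$ is circulant, $S$ retains a window of $k$ samples, and $P$ is a post-processing matrix. We first show that approximating the smallest squared Frobenius error within any constant factor is NP-hard. We then show that logarithmic oversampling removes this obstacle. For every $A$, a polynomial-time algorithm finds a single filter and a window of $O(\varepsilon^{-2}k\log n)$ samples whose error is at most $1+\varepsilon$ times the optimum for $k$ samples, up to an exponentially small additive term. No statistical or conditioning assumption is needed, and multidimensional windows are allowed. The main tool is a "universal denominator," one efficiently computable polynomial that is nearly divisible by every denominator of somewhat lower degree. It gives the same kind of guarantee for least-squares rational approximation of arbitrary data in any fixed number of variables.

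## I. Introduction

Linear dimensionality reduction (LDR) operators are often designed once and then applied to a great many vectors. A dense $m\times n$ operator costs $O(mn)$ operations per vector, so it is worth searching for a cheaper substitute. Convolution is a natural candidate, since it can be implemented by fast Fourier transforms or by a physical filter.

Jain and Haupt [1] showed that a subsampled convolution alone approximates most operators poorly. They proposed retaining more samples and combining them linearly, and they fitted the factors by alternating minimization. The fitting problem is non-convex, and their procedure has no approximation guarantee. This leaves a basic question: if an operator has a good convolutional approximation, can one be found efficiently?

### A. Problem Statement and Our Contributions

For $W\subseteq\mathbb Z_n$, let $S_W$ select the coordinates in $W$. Define
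$$\mathcal E_W(A)=\inf_{P,\,C}\|A-PS_WC\|_F^2,$$
where $P\in\mathbb R^{m\times|W|}$ and $C$ is a real $n\times n$ circulant. Applying $PS_WC$ costs $O(n\log n+m|W|)$ operations.

Our first result is that no polynomial-time algorithm approximates $\mathcal E_W(A)$ within a constant factor unless P = NP, even for consecutive samples.

Our main result is that a factor $1+\varepsilon$ is achievable in polynomial time once each side of the window is enlarged by a factor $O(\varepsilon^{-2}\log n)$. The output still uses one real filter. We extend this guarantee to unknown sampling sets of bounded doubling and to the data-weighted objective of [1].

Finally, we give a deterministic polynomial-time algorithm for rational least squares in any fixed number of variables. Its error is within $1+\varepsilon$ of the best achievable at degree $k$, and its output has degree $O(\varepsilon^{-1}k\log n)$.

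### B. Connections to Existing Work

Computing $\mathcal E_W(A)$ is the least-squares form of multichannel blind deconvolution with a periodic input. The classical methods [2], [3] address exact data or small noise. Later guarantees [4], [5] assume a signal model; see [6] for recent work on the jointly sparse case. Our input is arbitrary.

The problem is also a circular version of the dynamic principal component problem [7] and of the approximate common divisor problem. For the latter, the global algorithm of [8] is exponential in the degree of the divisor, and local methods are used in practice [9]. Approximation with enlarged rank is known for the different problem of low-rank approximation of positive semidefinite Toeplitz matrices [10].

The standard rational fitting methods [11]–[13] have no worst-case guarantee against the global least-squares optimum. The minimax problem with positive denominator is tractable [14], and we use it for initialization. In one variable, rational approximation is closely related to free-knot spline approximation [15], which can be optimized by dynamic programming. Our argument does not use this relation. We know of no earlier guarantee of the form of Theorem III.1 or Theorem III.2.

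Several ingredients are borrowed. Our reweighting is a Lewis weight computation, using the contraction of Cohen and Peng [16]. It plays the role that Forster's transform [17] plays in robust learning [18]. The dimension count is a Hilbert function inequality of a standard kind [19]. The rounding smooths the exponential clocks of [20], and the data-weighted extension uses the Frank–Wolfe step of [21].

### C. Outline

Section II eliminates the filter from the problem and states the hardness result. Section III presents the algorithm and its consequences. Section IV discusses limitations, and the Appendix contains the proofs.

### D. Preliminaries

We write $|\cdot|$ for the Euclidean norm and put $\omega=e^{2\pi i/n}$. Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0<\eta\le1/2$.

A *window of rank $d$* is specified by steps $g_1,\dots,g_d\in\mathbb Z_n$ and side lengths $k_1,\dots,k_d\le n$. For an integer $\lambda\ge1$, its dilation is
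$$W_\lambda=\Big\{\sum_i\alpha_ig_i:\ \alpha_i\in\mathbb Z,\ 0\le\alpha_i<\lambda k_i\Big\},\qquad W=W_1 .$$
Since $\lambda^d$ translates of $W$ cover $W_\lambda$, we have $|W_\lambda|\le\lambda^d|W|$. Rank one covers consecutive and equispaced samples. Rank two covers patches of a vectorized image. Translating a window has no effect, because the shift can be absorbed into $C$.

Put $z_i(j)=\omega^{jg_i}$. Let $V_\lambda$ be the space of functions on $\mathbb Z_n$ given by real-coefficient polynomials of degree less than $\lambda k_i$ in each $z_i$. Then $V_\lambda V_{\lambda'}\subseteq V_{\lambda+\lambda'}$. A set or weight is *symmetric* if it is invariant under $j\mapsto-j$.

"Polynomial time" means polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$. All magnitudes and condition numbers in our algorithms are at most $2^{\mathrm{poly}}$, and convex programs are solved to additive accuracy by the ellipsoid method [22]. Polynomially many bits therefore suffice, and we absorb rounding errors into $\eta$.

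## II. A (Negative) Complexity Result for Partial Circulant Approximation

Define
$$a_j=n^{-1/2}\sum_{t\in\mathbb Z_n}A_{:,t}\,\omega^{jt},\qquad L_j=|a_j|^2I-a_ja_j^*\succeq0 .$$
For a nowhere-zero $p\in V_\lambda^m$, let
$$e_j(p)=\frac{p(j)^*L_jp(j)}{|p(j)|^2}=|a_j|^2\sin^2\angle\big(a_j,p(j)\big),\qquad e(p)=\sum_je_j(p).$$

**Lemma II.1.** *The error $\mathcal E_{W_\lambda}(A)$ is the infimum of $e(p)$ over nowhere-zero $p\in V_\lambda^m$. From any such $p$ one can compute real $P,C$ with $\|A-PS_{W_\lambda}C\|_F^2=e(p)$.*

The task is thus to minimize a sum of ratios with the unknown denominator $|p|^2$. With the window held fixed, it is intractable.

**Theorem II.1.** *For every constant $c\ge1$, it is NP-hard, given a rational matrix $A$ and $W=\{0,\dots,k-1\}$, to approximate $\mathcal E_W(A)$ within a factor $c$.*

## III. A Near-Optimal "Oversampled" Partial Circulant Approximation Approach

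The following is our main result.

**Theorem III.1.** *There is a randomized polynomial-time algorithm that, given any $A\in\mathbb R^{m\times n}$ and any window $W$ of rank $d$, returns a real matrix $P$ and a real circulant $C$ such that, with probability at least $1-e^{-n}$,*
$$\|A-PS_{W_\lambda}C\|_F^2\le(1+\varepsilon)\,\mathcal E_W(A)+\eta\|A\|_F^2,$$
*where $\lambda=O\big(d\,\varepsilon^{-2}\log\min\{n,1/\eta\}\big)$.*

Here $\eta$ may be exponentially small. If $d$, $\varepsilon$ and $\eta$ are fixed, the oversampling is a constant. The instances behind Theorem II.1 rule out $\lambda=1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The idea is to choose a denominator without knowing the optimal one. Let $(\varphi_i)$ be a basis of $V_{N+1}$, and put $K=\sum_i|\varphi_i|^2$. Take finite families $u_l\in V_{N+1}^m$ and $h_l\in V_{N+1}$, and expand every $h_l$ and every coordinate of every $u_l$ in this basis. We call the two families a *splitting* if the outer products of these coefficient vectors sum to the identity. In that case
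$$K=\sum_l|u_l|^2+\sum_l|h_l|^2 .$$

**Lemma III.1 (Universal denominator).** *Let $0<\delta\le1/2$, $N=\lceil4d/\delta\rceil$ and $\Gamma\ge1$, and let $\mu_j>0$ be symmetric weights. In time polynomial in $n,d,1/\delta,\log\Gamma$ and $\max_j|\log\mu_j|$, one can compute a basis of $V_{N+1}$, with $K>0$, that has the following property. For every $p\in V_1^m$ with $1\le|p|\le\Gamma$, there is a splitting with $u_l=q_lp$, $q_l\in V_N$, and*
$$\sum_j\mu_j\,\frac{\sum_l|h_l(j)|^2}{K(j)}\le\delta\sum_j\mu_j .$$

In words, $K$ is a multiple of $|p|^2$ up to a nonnegative remainder that is small on average, and the same $K$ works for every $p$.

The algorithm operates on a relaxation. A *mixture of order $\lambda$* is a finite family $F=(f_i)$ in $V_\lambda^m$ such that $D_F=\sum_i|f_i|^2$ is nowhere zero. Put
$$Q_F=\sum_if_if_i^*,\qquad e_j(F)=\frac{\operatorname{tr}\big(L_jQ_F(j)\big)}{D_F(j)},\qquad e(F)=\sum_je_j(F).$$
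We store $F$ by its *Gram matrix*, the sum of the outer products of its coefficient vectors. This matrix has order at most $mn$, so $mn$ members always suffice.

Given a splitting, define a mixture $F'$ of order $\lambda+N+1$. Its members are all products $h_lf_i$, together with all products of a $u_l$ with a coordinate of an $f_i$. Then $D_{F'}=D_FK$, and
$$e(F')=\sum_j\frac{\sum_lu_l(j)^*L_ju_l(j)+e_j(F)\sum_l|h_l(j)|^2}{K(j)}.\tag{1}$$
Minimizing (1) over splittings is a semidefinite program. Its variable is the Gram matrix $Y\succeq0$ of $(u_l)$ in the basis $(\varphi_i)$. The constraint is that the partial trace of $Y$ over $\mathbb R^m$ is at most $I$, and the slack is the Gram matrix of $(h_l)$.

A mixture can be converted into a single filter with almost no loss.

**Lemma III.2 (Rounding).** *Let $F$ have order $\lambda$, and let $r\ge6$ be an integer. Draw independent unit exponentials $\xi_i$ and $v\sim\mathcal N(0,I_m)$, and set*
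$$M=\sum_i\xi_i^{-r}|f_i|^{2r-2}f_if_i^*,\qquad p=M^2v .$$
*After multiplication by a monomial, $p$ lies in $V_{4r\lambda}^m$. It is almost surely nowhere zero, and $\mathbb E\,e_j(p)\le(1+c_0/r)\,e_j(F)$ for all $j$, with $c_0$ an absolute constant.*

> **Algorithm 1: Near-Optimal Partial Circulant Approximation**
>
> **Inputs:** $A$ scaled to $\|A\|_F=1$, a window $W$, and accuracies $\varepsilon,\eta$.
>
> **Initialize:** Set $\delta=\varepsilon/32$ and $\Gamma=(n^{n^2+1}/\eta)^n$. Find a mixture $F$ of order 1 with small $\max_je_j(F)$, as in Appendix F.
>
> **Repeat** $1+\lceil\log_2\min\{n,1/\eta\}\rceil$ times:
> 1. Apply Lemma III.1 with $\mu_j=e_j(F)+\eta/n$.
> 2. Minimize (1) to accuracy $\eta$, and replace $F$ by $F'$.
>
> **Output:** Round $F$ independently $O(n/\varepsilon)$ times with $r=O(1/\varepsilon)$. Convert the best $p$ into $P,C$ by Lemma II.1.

The sampling set need not be supplied in advance.

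**Corollary III.1.** *Fix $\rho\ge1$. Given $A$ and $k$, a randomized polynomial-time algorithm finds a product $PSC$ with $k\,(2\varepsilon^{-1}\log n)^{O_\rho(1)}$ samples and squared error at most*
$$(1+\varepsilon)\min_{|U|\le k,\ |U+U|\le\rho|U|}\mathcal E_U(A)+\eta\|A\|_F^2 .$$

Next, let $X$ be a matrix of representative data, and put $\mathcal E_W(A;X)=\inf_{P,C}\|(A-PS_WC)X\|_F^2$. Suppose we are given an invertible real circulant $C_0$ with
$$C_0C_0^T\preceq XX^T\preceq\kappa\,C_0C_0^T .$$
Full-rank data that are closed under circular shifts admit $\kappa=1$.

**Corollary III.2.** *In randomized time polynomial also in $\kappa$, one can find each of the following, with errors measured by $\|(A-B)X\|_F^2$ and up to an additive $\eta\|AX\|_F^2$:*

*(a) a product $B=PS_{W_\lambda}C$, with $\lambda=O(d\varepsilon^{-2}\log n)$, of error at most $(1+\varepsilon)\kappa\,\mathcal E_W(A;X)$;*

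*(b) a sum $B$ of $O(\kappa\log(2\kappa/\varepsilon))$ such products, with $\lambda=O(d\kappa^2\varepsilon^{-2}\log n)$, of error at most $(1+\varepsilon)\mathcal E_W(A;X)$.*

Lemma III.1 is not special to roots of unity. For ordinary rational fitting, step 2 becomes linear least squares, and no rounding is needed.

**Theorem III.2.** *Fix $d$. Given $(x_j,y_j)\in\mathbb Q^d\times\mathbb Q$ for $j=1,\dots,n$, and $k\le n$, let*
$$\mathrm{OPT}=\inf\sum_j\Big(y_j-\frac{p(x_j)}{q(x_j)}\Big)^2$$
*over real polynomials of degree less than $k$ in each variable with all $q(x_j)\ne0$. A deterministic polynomial-time algorithm returns a rational function $\psi$ of degree $O(\varepsilon^{-1}dk\log n)$ in each variable, with denominator positive at every $x_j$, such that*
$$\sum_j\big(y_j-\psi(x_j)\big)^2\le(1+\varepsilon)\,\mathrm{OPT}+\eta|y|^2 .$$

## IV. Discussion and Conclusions

For a prescribed window, convolutional approximation is hard to solve within any constant factor, yet it can be solved almost optimally after logarithmic oversampling. Each round spends a little extra degree to make the unknown denominator irrelevant on all but a small fraction of the current error.

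Several limits remain. The results do not cover unstructured sampling sets, and the data-weighted guarantee degrades with $\kappa$. The hard instances have exponentially large dynamic range, and we do not know whether constant oversampling suffices for exponentially small $\eta$. The running time is a large polynomial, and we make no claim about practical speed.

## Appendix

### A. Proof of Lemma II.1

Write $C_{s,t}=c_{t-s}$, $\hat c_j=n^{-1/2}\sum_tc_t\omega^{jt}$ and $p(j)=\sum_{s\in W_\lambda}P_{:,s}\omega^{js}$. Parseval's identity gives
$$\|A-PS_{W_\lambda}C\|_F^2=\sum_j|a_j-\hat c_j\,p(j)|^2 .$$
An arbitrarily small change in $P$ makes $p$ nowhere zero. The best filter is then $\hat c_j=p(j)^*a_j/|p(j)|^2$, with error $e(p)$. This sequence is conjugate-symmetric, so $C$ is real. ∎

### B. Proof of Theorem II.1

Arora, Babai, Stern and Sweedyk [23] proved that, for a system of linear equations over $\mathbb Q$, it is NP-hard to approximate the minimum number $u$ of violated equations within any constant factor.

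Write the system as $\ell_e(x)=\sum_{b=0}^B\ell_{eb}x_b=0$ for $e=1,\dots,E$, with integer coefficients and $x_0=1$. We may assume $u\ge1$.

*Construction.* Set
$$s=4E+2,\qquad n=(B+1)s+2E+1,\qquad k=Bs+2E+1,\qquad m=2B+3 .$$
Identify frequency $j$ with $z=\omega^j$. Partition the $n$th roots of unity other than $1$ into conjugation-invariant sets $Z_0,\dots,Z_B$ of size $s$ and pairs $\{\zeta_e,\bar\zeta_e\}$. Put $Z=\bigcup_bZ_b$, and let $h_b$ be the monic real polynomial of degree $Bs$ that vanishes on $Z\setminus Z_b$.

By the spacing of the roots and Cramer's rule, there is $\Delta=2^{\mathrm{poly}}$ such that:

- $\Delta^{-1}\le|h_b(\zeta_e)|\le\Delta$ for all $b,e$;
- every consistent subsystem has a solution with $|x|\le\Delta$;
- every inconsistent subsystem has $\max_e|\ell_e(x)|\ge1/\Delta$ for all real $x$ with $x_0=1$.

Let $M_1=E\Delta^3$ and $M_2=2M_1\Delta^2$. Put $\sigma_0=M_1$, and $\sigma_b=1$ for $b\ge1$. Interpolate real polynomials $t_b$ of degree less than $2E$ with $t_b(\zeta_e)h_b(\zeta_e)=M_2\ell_{eb}$. Name the coordinate vectors of $\mathbb R^m$ as $\mathbf e_b,\mathbf e_b',\mathbf e_*$, and define
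$$v_b(z)=\sigma_b(\mathbf e_b+z^{2E}\mathbf e_b')+t_b(z)\mathbf e_*,\qquad p_x=\sum_bx_bh_bv_b .$$
Each $p_x$ has degree less than $k$.

Specify a real matrix $A$ by its transform:
$$a(z)=M_3v_b(z)\ \text{ on }Z_b,\qquad a(z)=\tfrac12(\mathbf e_0+z^{2E}\mathbf e_0')\ \text{ on the pairs},\qquad a(1)=0 .$$
The number $M_3$ is chosen below. For $x\ne0$, pair $e$ contributes to the cost of $p_x$ the amount
$$\phi_e(x)=1-\frac{2M_1^2x_0^2|h_0(\zeta_e)|^2}{2\sum_b\sigma_b^2x_b^2|h_b(\zeta_e)|^2+M_2^2\ell_e(x)^2}.$$

*Upper bound.* Take an optimal assignment with $|x|\le\Delta$. Each satisfied equation has $\phi_e\le\Delta^6/M_1^2\le1/E$, so $\sum_e\phi_e\le u+1$. After an arbitrarily small perturbation, all $x_b$ are nonzero, and the frequencies in $Z$ cost nothing. Hence $\mathcal E_W(A)\le2u$.

*Lower bound.* If $\phi_e(x)<1/2$, then $x_0\neq0$ and $|\ell_e(x/x_0)|<\sqrt2M_1\Delta/M_2<1/\Delta$. These equations therefore form a consistent subsystem, so
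$$\sum_e\phi_e(x)\ge u/2\qquad\text{for every }x\ne0 .$$

Now let $p$ be any nowhere-zero real polynomial vector of degree less than $k$, with coefficient norm $1$. We show that $e(p)\ge u/4$, and may assume $e(p)\le E$. Call a quantity *small* if it is at most $2^{\mathrm{poly}}/M_3$, with numerator independent of $M_3$. By Lagrange interpolation, a polynomial that is small at more $n$th roots of unity than its degree has small coefficients.

On $Z_b$, the vector $p(z)$ is within a small distance of a multiple of $v_b(z)$. Let $\alpha_b,\beta_b,\gamma$ be the coordinates of $p$ along $\mathbf e_b,\mathbf e_b',\mathbf e_*$.

1. The polynomial $\beta_b-z^{2E}\alpha_b$ is small on $Z$ and has degree at most $Bs+4E<|Z|$. Its coefficients are small. Since $\deg\beta_b\le Bs+2E$, the coefficients of $\alpha_b$ above degree $Bs$ are small.
2. Let $\sigma_bx_b$ be the coefficient of $z^{Bs}$ in $\alpha_b$. Since $\alpha_b$ is small at the $Bs$ roots of $h_b$, the polynomial $\alpha_b-\sigma_bx_bh_b$ has small coefficients.
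3. It follows that $\gamma-\sum_bx_bh_bt_b$ is small on $Z$, so its coefficients are small too.

Thus $p-p_x$ is small. For large $M_3$ this gives $|p_x(\zeta_e)|\ge|x|/\Delta\ge2^{-\mathrm{poly}}$, with a bound independent of $M_3$. Choose $M_3=2^{\mathrm{poly}}$ so that the angle between $p$ and $p_x$ is at most $1/(4E)$ at every $\zeta_e$. Then $e(p)\ge u/2-1/4\ge u/4$.

Finally, round $A$ to a rational matrix within Frobenius distance $1/10$. Since $\sqrt{\mathcal E_W}$ is 1-Lipschitz, the new optimum lies in $[u/7,3u]$. ∎

### C. Three Facts About the Spaces $V_\lambda$

For a set $J$ of points, let $R_\lambda(J)$ be the dimension of the complex span of $V_\lambda$ restricted to $J$.

**Fact 1 (Slow growth).** $R_N(J)\ge(1-d/N)\,R_{N+1}(J)$.

*Proof.* Fix the degree bounds in all variables except $z_1$. Let $U_a$ be the restricted space of degree less than $a$ in $z_1$, with $U_0=0$. Multiplication by $z_1$ maps $U_a/U_{a-1}$ onto $U_{a+1}/U_a$. So $\dim U_a$ is concave in $a$, and $\dim U_a/a$ is nonincreasing. Applying this to each variable in turn gives the ratio $(N/(N+1))^d\ge1-d/N$. ∎

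**Fact 2 (Bounded extension).** *Let $H=n^{n^2}$. On the complex span of $V_\lambda$, restriction to $J$ has a linear right inverse of the form $f\mapsto\big(\sum_{j'\in J}b_{jj'}f(j')\big)_j$, with $\sum_{j'}|b_{jj'}|\le H$ for every $j$. For symmetric $J$, it can be chosen to preserve real coefficients.*

*Proof.* In the evaluation matrix of the monomials, choose a maximal nonsingular submatrix with rows in $J$, and interpolate with it. Each nonzero $b_{jj'}$ is a ratio of two minors. A minor is an algebraic integer of degree at most $n$, and all its conjugates are at most $n^{n/2}$ by Hadamard's inequality. A nonzero minor is therefore at least $n^{-n(n-1)/2}$ in modulus, which gives the bound. For the last claim, average the map with its conjugate under the involution $f(j)\mapsto\overline{f(-j)}$. ∎

**Fact 3 (Bounded range).** *Let $p\in V_1^m$ be nowhere zero, and let $0<\xi\le1/2$. There is $p'\in V_1^m$ with $1\le|p'(j)|\le(nH/\xi)^n$ and $\sin\angle(p(j),p'(j))\le\xi$ for all $j$.*

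*Proof.* Let $\tau_1<\dots<\tau_L$ be the values of $|p|$, and put $G=nH/\xi$. Define
$$s_1=1,\qquad s_{l+1}=s_l\min\{\tau_{l+1}/\tau_l,\,G\},\qquad\beta_l=s_l/\tau_l,\qquad\beta_{L+1}=0 .$$
Use Fact 2 to extend $p$ from $\{|p|\le\tau_l\}$ to $p_l\in V_1^m$ with $|p_l|\le H\tau_l$. Set $\tilde p=\sum_l(\beta_l-\beta_{l+1})p_l$.

At a point where $|p|=\tau_i$, the terms with $l\ge i$ sum to $\beta_ip$, which has norm $s_i\in[1,G^{n-1}]$. A term with $l<i$ vanishes unless $s_{l+1}=Gs_l$. In that case its norm is at most $Hs_l\le Hs_i/G$. Hence $|\tilde p-\beta_ip|\le\xi s_i$ at this point, and $p'=2\tilde p$ has the required properties. ∎

### D. Proof of Lemma III.1

Put $\delta'=\delta/4$, $\Lambda=nH^2\Gamma^2/\delta'$ and $\gamma=\delta'/\ln\Lambda$.

*Choosing the basis.* For symmetric weights $w_j>0$, let $\|f\|_w^2=\sum_jw_j|f(j)|^2$. The corresponding inner product is real on $V_{N+1}$, so $V_{N+1}$ has an orthonormal basis $(\varphi_i)$. We have
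$$K_w(j):=\sum_i|\varphi_i(j)|^2=\max_{\|f\|_w\le1}|f(j)|^2,$$
where $f$ ranges over the complex span. Thus $K_w$ is positive, decreasing in $w$, and homogeneous of degree $-1$. It follows that
$$w_j\mapsto\big(\mu_j/K_w(j)\big)^{1/(1+\gamma)}$$
contracts the metric $\max_j|\ln w_j-\ln w_j'|$ by the factor $1/(1+\gamma)$.

Start at $w\equiv1$, where $1/n\le K_w\le1$. All iterates have polynomially bounded logarithms, and after polynomially many iterations the step size is at most $\delta'/2$. Fix this $w$ and its orthonormal basis. With $K=K_w$ and $\ell_j=w_jK(j)$, we have
$$e^{-\delta'}\mu_j\le w_j^\gamma\ell_j\le e^{\delta'}\mu_j .\tag{2}$$

*The splitting.* Given $p$ with coordinates $p_a$, let $(q_l)$ be an orthonormal basis of $V_N$ for the weights $w_j|p(j)|^2$. The functions $q_l|p|$ are orthonormal for $w$. For $f\in V_{N+1}$, Bessel's inequality gives
$$\sum_{a,l}|\langle f,q_lp_a\rangle_w|^2=\sum_{a,l}\Big|\Big\langle\frac{f\bar p_a}{|p|},\,q_l|p|\Big\rangle_w\Big|^2\le\sum_a\Big\|\frac{f\bar p_a}{|p|}\Big\|_w^2=\|f\|_w^2 .$$
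So the outer products of the coefficient vectors of the $q_lp_a$ sum to at most $I$. Factoring the difference yields the $h_l$.

Put $\ell_j'=w_j|p(j)|^2\sum_l|q_l(j)|^2$. Then
$$\frac{\sum_l|h_l(j)|^2}{K(j)}=1-\frac{\ell_j'}{\ell_j}\ge0 .$$

*The remainder.* For $\tau>0$, let $J_\tau=\{j:w_j\ge\tau\}$. The $\ell_j$ are the diagonal entries of an orthogonal projection whose principal submatrix on $J_\tau$ has rank $R_{N+1}(J_\tau)$. Hence
$$\sum_{j\in J_\tau}\ell_j\le R_{N+1}(J_\tau).$$

The extensions from $J_\tau$ in Fact 2 form a subspace of dimension $R_N(J_\tau)$ in the complex span of $V_N$. Every $f$ in this subspace satisfies
$$\sum_{j\notin J_{\tau/\Lambda}}w_j|p(j)|^2|f(j)|^2\le\frac{n\tau\Gamma^2H^2}{\Lambda}\max_{J_\tau}|f|^2\le\delta'\sum_jw_j|p(j)|^2|f(j)|^2 .$$
Take an orthonormal basis of this subspace and complete it to one of the whole span. The numbers $\ell_j'$ do not depend on the basis, so by Fact 1,
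$$\sum_{j\in J_{\tau/\Lambda}}\ell_j'\ge(1-\delta')R_N(J_\tau)\ge(1-\delta')^2\sum_{j\in J_\tau}\ell_j .$$

Integrate against $d(\tau^\gamma)$ over $\tau>0$, and use $\Lambda^\gamma=e^{\delta'}$. This gives
$$\sum_jw_j^\gamma\ell_j'\ge(1-3\delta')\sum_jw_j^\gamma\ell_j .$$
Together with (2), we obtain
$$\sum_j\mu_j\Big(1-\frac{\ell_j'}{\ell_j}\Big)\le3\delta'e^{2\delta'}\sum_j\mu_j\le\delta\sum_j\mu_j .\qquad∎$$

### E. Proof of Lemma III.2

Each entry of $M^2v$ is a real combination of products of $2r$ members of $V_\lambda$ and $2r$ conjugates of such members. Multiplication by $\prod_iz_i^{\lambda k_i-1}$ maps these conjugates into $V_\lambda$. This proves the claim about the order. Multiplying $p$ by a monomial changes no cost.

Fix $j$, suppress it from the notation, and discard the $f_i$ that vanish there. Put
$$\pi_i=|f_i|^2/D_F,\qquad\hat f_i=f_i/|f_i|,\qquad s_i=\hat f_i^*L\hat f_i ,$$
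so that $e_j(F)=\sum_i\pi_is_i$. The clocks $\tau_i=\xi_i/\pi_i$ have minimum $\tau$, attained at an index $I$. After rescaling,
$$M=\sum_it_i\hat f_i\hat f_i^*,\qquad t_i=(\tau/\tau_i)^r\le1 .$$

*Averaging over $v$.* The top eigenvalue of $M$ is at least $t_I=1$. The remaining eigenvalues therefore sum to at most $\beta=\sum_{l\ne I}t_l$. Let $g$ be the modulus of the component of $v$ along a top unit eigenvector. Let $Y$ be the contribution of the other eigenvectors to $v^TMv$.

Almost surely $g>0$, so $p\ne0$. We have $M^{1/2}LM^{1/2}\preceq\operatorname{tr}(LM)\,I$, and Hölder's inequality gives $v^TM^3v\le(v^TMv)^{1/3}(v^TM^4v)^{2/3}$. Hence
$$e_j(p)\le\operatorname{tr}(LM)\,\frac{v^TM^3v}{v^TM^4v}\le\operatorname{tr}(LM)\Big(\frac{v^TMv}{v^TM^4v}\Big)^{1/3}\le\operatorname{tr}(LM)\big(1+(Y/g^2)^{1/3}\big).$$

The real or imaginary part of the eigenvector has norm at least $1/\sqrt2$, so $\mathbb E\,g^{-8/9}$ is bounded by an absolute constant. Also $\mathbb E\,Y^2\le3\beta^2$. Hölder's inequality with exponents $4$ and $4/3$ yields $\mathbb E(Y/g^2)^{1/3}\le c\beta^{1/3}$ for an absolute constant $c$. Therefore
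$$\mathbb E_v\,e_j(p)\le\sum_is_i\,t_i\Big(1+c\sum_{l\ne I}t_l^{1/3}\Big).\tag{3}$$

*Averaging over the clocks.* We have $\Pr(I=i)=\pi_i$, and $\tau$ is a unit exponential independent of $I$. Given $(I,\tau)$, the differences $\tau_l-\tau$ for $l\ne I$ are independent exponentials with rates $\pi_l$. With $b=3/(r-3)\le6/r$,
$$\mathbb E\big[t_l^{1/3}\mid I,\tau\big]\le\pi_l\int_0^\infty\Big(\frac\tau{\tau+x}\Big)^{r/3}dx=\pi_lb\tau .$$

The coefficient of $s_i$ in (3) thus has conditional mean at most $1+cb\tau$ when $i=I$. When $i\ne I$, its conditional mean is at most $\pi_ib\tau(1+c+cb\tau)$, because $t_i\le t_i^{1/3}\le1$. Its overall mean is at most
$$\pi_i\big(1+(1+2c)b+2cb^2\big)\le\pi_i(1+c_0/r).\qquad∎$$

### F. Proof of Theorem III.1

Scale so that $\|A\|_F=1$. By Lemma II.1 and Fact 3 with $\xi=\eta$, there is $p_*\in V_1^m$ with
$$1\le|p_*|\le\Gamma,\qquad e_*:=e(p_*)\le\mathcal E_W(A)+2\eta .$$
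Here we used that the projections onto two lines differ in operator norm by the sine of their angle.

*Initialization.* For $t=\eta,2\eta,4\eta,\dots$, minimize to accuracy $\eta$ the convex function
$$\max_j\max\big\{1-D_F(j),\ \operatorname{tr}\big((L_j-tI)Q_F(j)\big)\big\}$$
over Gram matrices of order-1 families with trace at most $\Gamma^2$ in the monomial basis. Stop at the first $t$ for which the value found is at most $\eta$.

The single member $p_*$ gives a nonpositive value whenever $t\ge e_*$, so we stop with $t\le\max\{\eta,2e_*\}$. The resulting mixture $F_0$ has $D_{F_0}\ge1/2$ and $e_j(F_0)\le t+2\eta$. Every mixture has total cost at most $1$. So, with $\nu=\min\{n,1/\eta\}$,
$$e(F_0)\le\nu(2e_*+3\eta).$$

*Iteration.* In round $i$, substitute into (1) the splitting that Lemma III.1 provides for $p_*$. With $\theta_j=|p_*(j)|^2\sum_l|q_l(j)|^2/K(j)\in[0,1]$, its value is
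$$\sum_j\big[\theta_je_j(p_*)+(1-\theta_j)e_j(F_i)\big]\le e_*+\delta\big(e(F_i)+\eta\big).$$
Hence $e(F_{i+1})\le\delta\,e(F_i)+e_*+2\eta$. After $T=1+\lceil\log_2\nu\rceil$ rounds we have $\delta^T\nu\le\delta$, and
$$e(F_T)\le\delta(2e_*+3\eta)+\frac{e_*+2\eta}{1-\delta}\le(1+\varepsilon/8)\,e_*+6\eta .$$

The weights $\mu_j$ always lie in $[\eta/n,2]$. Each round therefore has the same polynomial size bound. Since $D_{F'}=D_FK$, the logarithmic range of the mixture grows only additively.

*Rounding.* Choose $r=O(1/\varepsilon)$ with $c_0/r\le\varepsilon/8$. By Lemma III.2 and Markov's inequality, one rounding has $e(p)\le(1+\varepsilon/8)^2e(F_T)$ with probability at least $\varepsilon/9$. The best of $O(n/\varepsilon)$ trials satisfies this with probability at least $1-e^{-n}$.

Its error is at most $(1+\varepsilon)\mathcal E_W(A)+O(\eta)$, and its order is
$$4r\big(1+T(N+1)\big)=O(d\varepsilon^{-2}\log\nu).$$
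Rescale $\eta$ by a constant and apply Lemma II.1. ∎

### G. Proofs of the Corollaries

*Corollary III.1.* Green and Ruzsa [24] proved the following. A finite set $U$ in an abelian group with $|U+U|\le\rho|U|$ lies in a set of size $O_\rho(|U|)$ that is the sum of a subgroup and a progression of rank $O_\rho(1)$.

Subgroups of $\mathbb Z_n$ are cyclic, so this set is a translate of a window $W$ of rank $d=O_\rho(1)$. Moreover, $\mathcal E_W(A)\le\mathcal E_U(A)$. There are at most $n^{2d}$ windows of rank $d$. Run Theorem III.1 on all those of size $O_\rho(k)$, and keep the best output. ∎

*Corollary III.2.* Replace $A$ by $AC_0$ and $X$ by $C_0^{-1}X$. This preserves the class of approximants and gives $I\preceq XX^T\preceq\kappa I$. Part (a) follows from Theorem III.1 with $\eta/\kappa$ in place of $\eta$.

For (b), write $f(B)=\|(A-B)X\|_F^2$, $f_*=\mathcal E_W(A;X)$ and $\eta'=\eta\|AX\|_F^2/3$. Use (a) to start with $f(B)\le2\kappa f_*+\eta'$.

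Given $B$, put $G=(A-B)XX^T$ and $Z=B+G$, so that $\|G\|_F^2\le\kappa f(B)$. Expanding the quadratic $f$ shows that, for every $B'$,
$$\kappa\Big[f\Big(B+\frac{B'-B}\kappa\Big)-f(B)\Big]\le\|Z-B'\|_F^2-\|G\|_F^2\le f(B')-f(B).\tag{4}$$
The right inequality gives
$$\mathcal E_W(Z)\le\|G\|_F^2+f_*-f(B)\le\kappa f(B)+f_* .$$

Let $B'$ be the output of Theorem III.1 on $Z$, with accuracy $\varepsilon/(8\kappa)$ and additive error $\eta'$. Put $B^+=B+(B'-B)/\kappa$. The left inequality in (4) gives
$$f(B^+)\le\Big(1-\frac{1-\varepsilon/8}\kappa\Big)f(B)+\frac{(1+\varepsilon/8)f_*+\eta'}\kappa .$$
The fixed point of this recursion is at most $(1+\varepsilon/2)f_*+2\eta'$. After $\lceil2\kappa\ln(4\kappa/\varepsilon)\rceil$ steps, each adding one product, we have $f(B)\le(1+\varepsilon)f_*+3\eta'$. Repeating each call makes the total failure probability exponentially small. ∎

### H. Proof of Theorem III.2

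Now let $z_i(j)$ be the $i$th coordinate of $x_j$, take all $k_i=k$, and define $V_\lambda$ as before. All functions are real, so symmetry is not needed. Fact 1 is unchanged. Fact 2 holds for $\lambda\le2N+2$ with $H=2^{\mathrm{poly}}$, by Cramer's rule over $\mathbb Q$. The proofs of Fact 3 and Lemma III.1 then apply with this $H$.

Scale so that $|y|=1$. Choose $p/q$ with error at most $\min\{1,\mathrm{OPT}+\eta\}$, so that its values lie in $[-2,2]$. Apply Fact 3 to the vector $(q,p)$ with $\xi=\eta/(100n)$. Each value of the ratio moves by at most $10\xi$. After rescaling, we obtain $\psi_*=p_*/q_*$ with
$$1\le|q_*|\le\Gamma:=3(nH/\xi)^n$$
and error $e_*\le\mathrm{OPT}+2\eta$.

*Initialization.* Find the least $t\in\{\eta,2\eta,4\eta,\dots\}$ for which the linear program
$$p_0,q_0\in V_2,\qquad q_0(x_j)\ge1,\qquad|p_0(x_j)-y_jq_0(x_j)|\le t\,q_0(x_j)$$
is feasible. The pair $(p_*q_*,q_*^2)$ is feasible once $t^2\ge e_*$. So $\psi_0=p_0/q_0$ has error $E_0\le n(4e_*+\eta)$.

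*Iteration.* Put $\delta=\varepsilon/8$. Given $\psi_i$ with error $E_i$, apply Lemma III.1 with $\mu_j=(y_j-\psi_i(x_j))^2+\eta/n$. Choose
$$\psi_{i+1}=\frac{\alpha\psi_i+\beta}K,\qquad\alpha,\beta\in V_{2N+2},$$
by linear least squares, to accuracy $\eta$.

To bound the error, take the splitting for $q_*$, and put $\sigma=\sum_lq_l^2$ and $\theta=\sigma q_*^2/K\in[0,1]$. The choice $\alpha=K-\sigma q_*^2$, $\beta=\sigma p_*q_*$ produces $(1-\theta)\psi_i+\theta\psi_*$. These two polynomials have representatives with coefficients at most $2^{\mathrm{poly}}$, uniformly in $i$, so we may impose that bound in the least-squares problem. Convexity of the square gives
$$E_{i+1}\le\delta(E_i+\eta)+e_*+\eta .$$

After $1+\lceil\log_2n\rceil$ rounds, the error is at most $(1+6\delta)e_*+5\eta$. Each round multiplies the denominator by $K$, which is positive on the data, and raises the degree in each variable by at most $(2N+2)k$. Rescaling $\eta$ completes the proof. ∎
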